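# Collecting Telemetry Without Revealing Habits

Claude

*Autonomous unpublished manuscript*

## Abstract

Memoization protects a user whose counter stays put. If the counter fluctuates, a patient data collector can still learn the user's habits, that is, the probability law of the fluctuations. We study what it costs to prevent this. We require a user's entire transcript to be $\varepsilon$-indistinguishable, for $\varepsilon\le1$, across all laws in a class, with a device that is not told the law. We also require the population mean to be estimated accurately in every round on arbitrary inputs.

Consider all stationary processes whose $\beta$-mixing coefficients are at most $r(\ell)$. For polynomial rates of degree at least one, stretched exponential rates and exponential rates, the optimal per-round mean squared error with $n$ users and $T$ rounds is

$$\Theta\Big(\min\Big\{1,\ \frac1n\Big(\frac1{\varepsilon^2}+\sum_{\ell\le T}\frac1{\ln(e/r(\ell))}\Big)\Big\}\Big),$$

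with constants depending on the rate. A non-interactive mechanism that sends at most one bit per round attains this error, and no interactive protocol does better. For the rates $\exp(-\ell\ln^\kappa(e\ell))$, collection can continue forever with error of the single-round order if and only if $\kappa>1$. For hidden Markov sources with mixing time $\tau$, arbitrary state space and arbitrary initial state, it can also continue forever, with optimal error $\Theta(\min\{1,\tau/(\varepsilon^2n)\})$.

## 1 Introduction

Ding, Kulkarni and Yekhanin [4] set out to collect counters, such as daily app usage, for an unlimited time with a formal privacy guarantee and with the accuracy of a single round. They combined randomized rounding with the memoization and output perturbation of RAPPOR [6]. Their guarantee compares users who switch between rounded values on the same days. The switching pattern itself is not protected.

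Over a long period this pattern says a great deal. Take their scheme with the coarsest rounding. Let a counter be at its maximum with probability $\theta\in(0,1)$ and zero otherwise, independently each day. With constant probability the two memoized bits differ. The limiting frequency of reported ones then determines $\{\theta,1-\theta\}$, for any output perturbation probability below $1/2$. So the privacy loss for $\theta$ is infinite.

*We ask when all of a user's habits can be hidden with one privacy budget, for the whole life of the device, while the collector stays accurate in every round whatever the users do.*

**Our results.** For a mixing rate $r$, defined in Section 1.1, let

$$\Phi(T)=\sum_{\ell=1}^{T}\frac1{\ln(e/r(\ell))}.$$

- **A mechanism for all stationary mixing processes.** It has error $O((1+\Phi(T))/(\varepsilon^2n))$. It stores no past counters and learns nothing about the user. When $r(\ell)=O(1/\ell)$, a variant that stores one counter has error $O((\varepsilon^{-2}+\Phi(T))/n)$. If $\Phi(\infty)<\infty$, these mechanisms run forever (Theorem 2).
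- **A lower bound for interactive protocols.** It holds for every rate and matches the upper bound for the rates listed in the abstract (Theorem 3 and Corollary 1). In particular, exponential mixing narrowly fails to allow unlimited collection: it costs an additive $\Theta(\log T)/n$.
- **No dependence on $T$ for hidden Markov sources.** If a hidden chain mixes in $\tau$ steps from every state, the optimal error over an infinite horizon is $\Theta(\min\{1,\tau/(\varepsilon^2n)\})$, whatever the number of states (Theorem 4).

The upper bounds extend to histograms and to several counters with a bounded sum (Section 6).

### 1.1 Preliminaries and problem formulation

There are $n$ users and $T\le\infty$ rounds. In round $t$, user $i$ sees a counter $x_i(t)\in[0,1]$. The users and the collector then write messages on a public transcript, which also holds any public coins. A user's message may depend on her counters so far, her private coins and the transcript. At the end of the round the collector estimates $\frac1n\sum_ix_i(t)$ from the transcript.

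The *error* of a protocol is the supremum of its mean squared error over all rounds and **all deterministic inputs**.

A *source* is a probability law for one user's counter sequence. Throughout, $0<\varepsilon\le1$.

**Definition 1.** A protocol *$\varepsilon$-hides* a class $\mathcal C$ of sources if the following holds. For every user $i$, all fixed inputs of the other users, all $\mu,\mu'\in\mathcal C$ and every event $E$ about the whole transcript,

$$\Pr_{x_i\sim\mu}[E]\le e^\varepsilon\Pr_{x_i\sim\mu'}[E].$$

Thus the map from a user's law to the transcript is $\varepsilon$-locally differentially private (LDP). Devices know $\mathcal C$ but not $\mu$.

**Mixing sources.** For a stationary process $(x(t))_{t\in\mathbb Z}$, let $\beta(\ell)$ be the total variation distance between the joint law of $(x(t))_{t\le0}$ and $(x(t))_{t\ge\ell}$ and the product of their laws. A *rate* is a nonincreasing function $r:\{1,2,\dots\}\to[0,1]$. The class $\mathcal M(r)$ consists of all stationary sources with $\beta(\ell)\le r(\ell)$ for every $\ell$. We write $R(\ell)=\ln(e/r(\ell))\in[1,\infty]$, so that $\Phi(T)=\sum_{\ell\le T}1/R(\ell)$.

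**Hidden Markov sources.** The class $\mathcal H(\tau)$ consists of all sources $x(t)=f(Z_t)$, where $Z$ is a time-homogeneous Markov chain whose kernel $P$ satisfies

$$\sup_{z,z'}\|P^\tau(z,\cdot)-P^\tau(z',\cdot)\|_{\rm TV}\le1/2 .$$

The state space, the initial law and the measurable function $f$ are arbitrary. Noisy observations are covered by including them in the state.

Both classes contain all constant sequences and all i.i.d. sources.

Our mechanisms are non-interactive, and users run them independently. A mechanism has *variance $V$* if it gives, for every deterministic sequence and in every round $t$, an unbiased estimate of $x(t)$ with variance at most $V$. Averaging over users gives error at most $V/n$.

### 1.2 Repeated collection and overview of the framework

**Earlier guarantees.** Worst-case privacy and worst-case accuracy together force error $\Omega(\min\{1,T/(\varepsilon^2n)\})$; see Lemma 4. One response is to restrict the inputs on which accuracy is promised. Erlingsson et al. [5] and Ohrimenko, Wirth and Wu [12] bound the number of changes per user, which is $\Theta(T)$ for a fluctuating counter. Joseph et al. [8] assume large groups of users who sample from common distributions that rarely change. These works give worst-case privacy. Like [4], we instead keep worst-case accuracy and let privacy depend on behavior.

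Definition 1 is a form of profile-based privacy [7] and distribution privacy [9], which are related to Pufferfish [10]. In [7] the mechanism is given the profile, and the budget adds up over repeated samples. Work on Markov data such as [14] protects a state of the chain rather than its law.

The closest mechanism we know is that of Takbiri et al. [13], where each user draws a secret flipping probability once. Combined with anonymization, this protects i.i.d. users. They observe that it does not suffice for Markov users who are watched without limit.

**Our framework.** It has three components.

1) The device memoizes a secret *noise distribution*. It flips reports in bursts, with a secret rate for every burst shape. For inputs with short-range dependence, the effect of the data is exactly that of a small change in these rates (Section 2).

2) A schedule with silent stretches at all scales gives any mixing source short-range dependence (Section 3). Similar Cantor-like blocking is used for concentration inequalities in [11]. Mixing slightly faster than $\exp(-\ell\ln\ell)$ appears as a sufficient condition for large deviation principles in [3].

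3) For the lower bound, we plant an arbitrary long string in a mixing source with unexpectedly high probability (Section 4).

## 2 A 1-bit mechanism with a memoized noise distribution

The mechanism of this section receives inputs $u_k\in[-1,1]$ in *slots* $k=1,2,\dots$ and has a parameter $b_0\in(0,1/8]$.

A *shape* is a pair $j=(\ell,A)$ with $\ell\ge0$ and $\emptyset\ne A\subseteq\{0,\dots,\ell\}$. Put $s_j=4^{-\ell-1}$. Then

$$\sum_js_j\le1,\qquad\sum_js_j|A|=\sum_{\ell\ge0}4^{-\ell-1}(\ell+1)2^\ell=1.\tag{1}$$

**Collection mechanism BurstFlip.** Steps 1 and 2 use private coins and do not depend on the data.

1. Draw independent exponential variables $\lambda_j$ with means $s_j$. Set
$$h(\lambda)=\min\{1,\ \inf_j\lambda_j/s_j^2\},\qquad b=b_0h(\lambda).$$
2. For every shape $j=(\ell,A)$ and every $k\in\mathbb Z$, place an independent Poisson$(\lambda_j)$ number of bursts on the set $k+A$.
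3. In slot $k$, draw a fresh sign $z_k\in\{\pm1\}$ with mean $(1+bu_k)/2$. Flip it once for each burst that contains $k$, and report the result $y_k$.

Given $\lambda$, the number of bursts containing a slot is Poisson with mean $\Lambda=\sum_j\lambda_j|A|$. By (1), $\Lambda$ is finite almost surely.

**Estimation.** Let $\kappa_0=\frac12\mathbf E[e^{-2\Lambda}]$ and $\kappa_1=\frac12\mathbf E[be^{-2\Lambda}]$. The collector computes $\hat u_k=(y_k-\kappa_0)/\kappa_1$.

The next definition describes the random inputs that BurstFlip hides.

**Definition 2.** A random sequence $(u_k)$ is *$\rho$-local* on a set $K$ of slots if there are real functions $H_\ell(b,B)$, for $\ell\ge0$, $b\in[0,1/8]$ and $B\subseteq\{0,\dots,\ell\}$, such that:

- $H_\ell(0,B)=0$, and $H_\ell(b,B)=0$ unless $\{0,\ell\}\subseteq B$;
- $H_\ell$ is continuously differentiable in $b$, with $|\partial_bH_\ell|\le4\rho\,16^{-\ell}$;
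- for every finite $S\subseteq K$,

$$\ln\mathbf E\prod_{k\in S}(1+bu_k)=\sum_{\ell\ge0}\sum_{k\in\mathbb Z}H_\ell\big(b,(S-k)\cap\{0,\dots,\ell\}\big).\tag{2}$$

**Theorem 1.** *BurstFlip has the following properties.*

*(a) For every deterministic input, $\mathbf E\hat u_k=u_k$ and $|\hat u_k|\le140/b_0$. Changing one input changes the probability of any event by a factor of at most $e^{3b_0}$.*

*(b) Suppose $(u_k)$ is $\rho$-local on $K$ and $\eta:=64\rho b_0\le1/2$. Then every event about $(y_k)_{k\in K}$ has probability within a factor $e^{\pm3\eta}$ of its probability on the input $u\equiv0$.*

We prove two lemmas first, under the hypotheses of (b). Fix $m$ and consider the reports in $K\cap[1,m]$. Let $Q_\lambda$ be their law given $\lambda$ on the input $u\equiv0$. Let $J_m$ be the finite set of shapes with $\ell<m$.

**Lemma 1.** *There is a continuously differentiable curve $c:[0,1/8]\to\mathbb R^{J_m}$, with $c(0)=0$ and $|c_j'|\le64\rho s_j^2$, that has the following property. Whenever $\lambda+c(b)$ is nonnegative, the law of the reports given $\lambda$ on the random input $u$ is $Q_{\lambda+c(b)}$. Here $c_j=0$ for $j\notin J_m$.*

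**Proof.** For finite $S$ and $j=(\ell,A)$, let

$$D_j(S)=\sum_{k\in\mathbb Z}\big((-1)^{|(k+A)\cap S|}-1\big).$$

The Poisson generating function gives

$$\mathbf E\Big[\prod_{k\in S}y_k\,\Big|\,\lambda\Big]=2^{-|S|}\exp\Big(\sum_j\lambda_jD_j(S)\Big)\ \mathbf E_u\prod_{k\in S}(1+bu_k).\tag{3}$$

For $(\ell,A)\in J_m$, take the Fourier coefficient

$$c_{\ell,A}(b)=2^{-\ell-1}\sum_BH_\ell(b,B)(-1)^{|A\cap B|}.$$

It vanishes at $b=0$, and its derivative is at most $4\rho16^{-\ell}=64\rho s_j^2$ in absolute value. Since $H_\ell(b,\emptyset)=0$, Fourier inversion gives

$$H_\ell(b,B)=\sum_{A\ne\emptyset}c_{\ell,A}(b)\big((-1)^{|A\cap B|}-1\big).$$

For $S\subseteq K\cap[1,m]$, the terms of (2) with $\ell\ge m$ vanish. So (2) equals $\sum_{j\in J_m}c_j(b)D_j(S)$, and (3) is the corresponding moment of $Q_{\lambda+c(b)}$. These moments determine the law of a vector of signs. ∎

Fix the rates outside $J_m$. Regard $h$ as a function on the open positive orthant $\Omega\subset\mathbb R^{J_m}$, extended by zero outside $\Omega$. Let $F(\lambda)=\lambda+c(b_0h(\lambda))$. Let $p$ be the product exponential density on $\Omega$.

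**Lemma 2.** *$F$ maps $\Omega$ bijectively onto itself. If $\lambda$ has density $p$, then $F(\lambda)$ has a density within a factor $e^{\pm3\eta}$ of $p$.*

**Proof.** Use the norm $\|\lambda\|=\max_j|\lambda_j|/s_j^2$. The function $h$ is $1$-Lipschitz, so $F-\mathrm{id}$ is $\eta$-Lipschitz. Also $\|F(\lambda)-\lambda\|\le\eta$.

By the contraction principle, $F$ is a bi-Lipschitz bijection of $\mathbb R^{J_m}$. It fixes every point outside $\Omega$, so it maps $\Omega$ onto $\Omega$.

Almost everywhere, $\nabla h$ is either zero or $s_j^{-2}$ times the $j$th unit vector, for some $j$. Hence

$$\det DF=1+b_0\langle\nabla h,c'\rangle\in[1-\eta,1+\eta].$$

By (1),

$$|\ln p(F(\lambda))-\ln p(\lambda)|\le\sum_j|c_j|/s_j\le\eta\sum_js_j\le\eta .$$

The new density at $F(\lambda)$ is $p(\lambda)/\det DF(\lambda)$. Since $1-\eta\ge e^{-2\eta}$, the claim follows. ∎

The factor $h$ is what makes the bound two-sided. A fixed shift of the rates would move the boundary of their support.

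**Proof of Theorem 1.** By Lemmas 1 and 2, the reports in $K\cap[1,m]$ have law $\mathbf E\,Q_{F(\lambda)}$. By Lemma 2, this is within $e^{\pm3\eta}$ of $\mathbf E\,Q_\lambda$. The bound does not depend on $m$, so the monotone class theorem extends it to all events. This proves (b).

For (a), equation (3) with $S=\{k\}$ gives $\mathbf Ey_k=\kappa_0+\kappa_1u_k$. The event $h=1$ has probability $\exp(-\sum_js_j)\ge1/e$. Given this event, $\lambda_j$ has mean $s_j^2+s_j$, so $\Lambda$ has mean at most $5/4$. Jensen's inequality gives $\kappa_1\ge\frac12b_0e^{-7/2}\ge b_0/70$, which bounds $|\hat u_k|$.

Finally, given $\lambda$, changing $u_k$ affects only the law of $z_k$. It does so by a factor of at most $(1+b)/(1-b)\le e^{3b_0}$. ∎

## 3 Continual collection from mixing sources

Let $\Delta_\rho(T)$ be the number of $\ell\le T$ with $r(\ell)>\rho^2$. Note that $\Delta_1(T)=0$. Also $\Delta_\varepsilon(T)\le\ln(e/\varepsilon^2)\,\Phi(T)$ for every rate, and $\Delta_\varepsilon(T)=O(\varepsilon^{-2})$ when $r(\ell)=O(1/\ell)$.

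**Theorem 2.** *Let $r$ be any rate, and let $T\le\infty$ satisfy $\Phi(T)<\infty$. There are two non-interactive public-coin mechanisms that $\varepsilon$-hide $\mathcal M(r)$ and send at most one bit per round.*

*(a) The first has variance $O((1+\Phi(T))/\varepsilon^2)$. It stores no past counters. It is also $\varepsilon$-LDP with respect to changing one counter of an arbitrary sequence.*

*(b) The second has variance $O(\varepsilon^{-2}+\Phi(T)+\Delta_\varepsilon(T))$ and stores one past counter.*

*The implied constants are absolute.*

### 3.1 The reporting schedule

Fix $\rho\in(0,1]$. For $i\ge0$, let $G_i$ be the number of $\ell\le T$ with $r(\ell)>\rho e^{-12\cdot2^i}$. Set

$$g=1+\Big\lfloor2\sum_{i\ge0}G_i2^{-i}\Big\rfloor,\qquad m_i=\lfloor G_i/g\rfloor .$$

An $\ell$ with $r(\ell)>\rho^2$ contributes at most $2$ to $\sum_iG_i2^{-i}$. Any other $\ell$ is counted in $G_i$ only if $R(\ell)<25\cdot2^i$, so it contributes at most $50/R(\ell)$. Therefore

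$$g\le1+100\,\Phi(T)+4\Delta_\rho(T),\qquad\sum_im_i2^{-i}\le\tfrac12,\qquad(m_i+1)g>G_i.\tag{4}$$

Each user has independent public offsets $o_i$, uniform in $\{0,\dots,2^i-1\}$. Slot $k$ is *silent* if $(k+o_i)\bmod2^i<m_i$ for some $i$, and *active* otherwise. Every slot is active with the same probability

$$p_{\rm act}=\prod_i(1-m_i2^{-i})\ge1/2 .$$

Reports are sent only in active slots.

Call $(u_k)$ a *$g$-spaced reading* of a source if it is stationary, each $u_k$ is a function of the counters in an interval of rounds, and the interval of slot $k+d$ starts at least $gd$ rounds after that of slot $k$ ends, for all $d\ge1$. Let $K$ be the set of active slots whose intervals lie in $[1,T]$.

**Lemma 3.** *For all values of the offsets, a $g$-spaced reading of a source in $\mathcal M(r)$ is $\max\{\rho,|\mathbf Eu_1|\}$-local on $K$.*

**Proof.** Put

$$Z(B)=\mathbf E\prod_{k\in B}(1+bu_k),\qquad\varphi_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\ln Z(B).$$

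Möbius inversion gives $\ln Z(S)=\sum_{\emptyset\ne A\subseteq S}\varphi_A$. By stationarity, $\varphi_A$ is invariant under translation of $A$.

Define $H_\ell(b,B)$ as the sum of $\varphi_A$ over those $A$ with $\{0,\ell\}\subseteq A\subseteq B$ that have a translate inside $K$. Then (2) and the vanishing conditions hold. Also $H_0(b,\{0\})=\ln(1+b\,\mathbf Eu_1)$ has derivative at most $\frac87|\mathbf Eu_1|$ in absolute value. It remains to bound $\partial_bH_\ell$ for $\ell\ge1$.

Let $A\subseteq K$ have diameter $\ell$, where $2^i\le\ell<2^{i+1}$. The endpoints of $A$ are active and at least $2^i$ apart, so $m_i$ consecutive silent slots lie between them. Thus $A$ splits into nonempty left and right parts $A_-$ and $A_+$ that are at least $m_i+1$ slots apart. By (4), their rounds are more than $G_i$ apart, and they are at most $T$ apart. So the joint law of the two groups of inputs is within total variation distance

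$$\beta:=\rho e^{-12\cdot2^i}\le\rho e^{-6\ell}$$

of the product law.

Take $B\subseteq A$ with $|B|=m$. Put $\tilde Z=Z(B\cap A_-)Z(B\cap A_+)$ and $E=Z(B)-\tilde Z$. With primes denoting derivatives in $b$,

$$|E|\le2\beta(1+b)^m,\quad|E'|\le2\beta m(1+b)^m,\quad Z(B)\ge(1-b)^m,\quad|\tilde Z'/\tilde Z|\le\frac m{1-b}.$$

For $b\le1/8$ these give

$$\Big|\Big(\ln\frac{Z(B)}{\tilde Z}\Big)'\Big|=\frac{|E'-E\tilde Z'/\tilde Z|}{Z(B)}\le5\beta m(9/7)^m\le5\beta\,2^m .$$

Both $A_-$ and $A_+$ are nonempty, so the alternating sum of $\ln\tilde Z$ over $B\subseteq A$ is zero. Hence $|\varphi_A'|\le5\beta\,3^{|A|}$. Summing over $A\subseteq\{0,\dots,\ell\}$,

$$|\partial_bH_\ell|\le5\rho e^{-6\ell}4^{\ell+1}\le4\rho\,16^{-\ell}.\qquad∎$$

### 3.2 Mean estimation

**Proof of Theorem 2.** (a) Use the schedule with $\rho=1$. Draw a public offset $o$ uniformly from $\{1,\dots,g\}$. Slot $k$ takes place in round $t_k=(k-1)g+o$, with input $u_k=2x(t_k)-1$. Run BurstFlip with $b_0=\varepsilon/400$.

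Fix the public coins. By Lemma 3 and Theorem 1(b), the transcript under any source in $\mathcal M(r)$ is within $e^{\pm192b_0}$ of one reference law. Since $192b_0<\varepsilon/2$, the class is $\varepsilon$-hidden. The guarantee for one counter follows from Theorem 1(a).

If $t=t_k$ for an active slot $k$, the estimate of $x(t)$ is $\frac12+g\hat u_k/(2p_{\rm act})$. Otherwise it is $\frac12$. The first case has probability $p_{\rm act}/g$. So the estimate is unbiased with variance $O(g/\varepsilon^2)$, and (4) gives the claim.

(b) Use the schedule with $\rho=\varepsilon$. Divide time into blocks of $g$ rounds, and let $t^\circ$ be the first round of the block containing $t$. A fair public coin assigns the user one of two tasks for life.

*Levels.* Slot $k$ takes place in the first round of block $k$, with input $2x((k-1)g+1)-1$ and $b_0=\varepsilon/400$. The inputs are $1$-local by Lemma 3, so privacy follows as in (a). For $t$ in block $k$, the quantity

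$$\tfrac12+\mathbf 1[k\text{ active}]\,\hat u_k/(2p_{\rm act})$$

is unbiased for $x(t^\circ)$ and has second moment $O(\varepsilon^{-2})$.

*Increments.* Draw a public offset $o$ uniformly from $\{1,\dots,2g\}$. Slot $k$ takes place in round $t_k=2g(k-1)+o$, with input $u_k=x(t_k)-x(t_k^\circ)$. Under a stationary source this is a $g$-spaced reading with mean zero. So it is $\varepsilon$-local, and we may use the constant $b_0=1/400$ while keeping $3\eta<\varepsilon/2$.

Output $2g\hat u_k/p_{\rm act}$ if $t=t_k$ for an active $k$, and zero otherwise. This is unbiased for $x(t)-x(t^\circ)$ and has second moment $O(g)$.

The final estimate is twice the estimate from the assigned task. It is unbiased for $x(t)$ and has variance $O(\varepsilon^{-2}+g)$. Each user performs only one task, so no composition argument is needed. ∎

## 4 Lower bounds for continual collection

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $r$ be any rate, and let $L\ge1$ and $T\ge2L$ be integers. Every protocol for $T$ rounds that $\varepsilon$-hides $\mathcal M(r)$, interactive or not, has error at least*

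$$c\,\min\Big\{1,\ \frac1n\Big(\frac1{\varepsilon^2}+\min\Big\{\frac L{\ln T},\ \Phi(T)-\Phi(2L)\Big\}\Big)\Big\}.$$

The proof needs two lemmas.

### 4.1 Accuracy requires information

The first lemma is a standard kind of argument in distributed estimation; compare [2]. Information is measured in nats.

**Lemma 4.** *Consider a protocol that $\varepsilon$-hides the constant sequences $0$ and $1$. Give the users independent uniform strings $w_i\in\{0,1\}^D$ as their first $D$ counters, and let $\Pi$ be the transcript through round $D$. If $I(w_i;\Pi)\le J$ for every $i$, then the error is at least $36^{-2}\min\{1,D/(nJ)\}$.*

**Proof.** Write the error as $\alpha^2$. The likelihood of a transcript factors over the users, so the $w_i$ are independent given any prefix of the transcript.

After round 1, privacy leaves each bit $w_i(1)$ with posterior variance at least $e/(1+e)^2>1/6$. Hence $\alpha^2\ge1/(6n)$.

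The bits of $w_i$ are independent, so $\sum_tI(w_i(t);\Pi)\le J$. Choose $t$ with $\sum_iI(w_i(t);\Pi)\le nJ/D$. Let $\mu_i=\mathbf E[2w_i(t)-1\mid\Pi]$. Then $\mathbf E\mu_i=0$, and Pinsker's inequality gives $\sum_i\mathbf E\mu_i^2\le2nJ/D$.

Set $a=\frac12\min\{1,\sqrt{D/(nJ)}\}$. Let $P_0$ be the law of $\Pi$, and let $P_a$ be its law when every $w_i(t)$ has mean $(1+a)/2$ instead. By conditional independence, $dP_a/dP_0=\prod_i(1+a\mu_i)$. Since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$,

$$\mathrm{KL}(P_0\|P_a)\le a^2\sum_i\mathbf E\mu_i^2\le1/2 .$$

So $P_0$ and $P_a$ are within total variation distance $1/2$, while the expected counters in round $t$ differ by $a/2$. Under one of the two laws, the estimate misses the expected counter by at least $a/4$ with probability at least $1/4$.

The population mean has standard deviation at most $1/(2\sqrt n)\le1.25\alpha$. Therefore $2.25\alpha\ge a/8$. ∎

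Suppose that the hidden class contains, for each $w\in\{0,1\}^D$, a deterministic sequence beginning with $w$. Then we may take $J=2\varepsilon^2$, because laws within a factor $e^{\pm\varepsilon}$ have divergence at most $\varepsilon(e^\varepsilon-1)$. In this case the error is

$$\Omega\big(\min\{1,\ D/(\varepsilon^2n)\}\big).\tag{5}$$

### 4.2 Planting a string in a mixing source

Inserting a string in one piece creates dependence across its whole length. Under exponential mixing, such an insertion must have probability $e^{-\Omega(T)}$. The next lemma achieves $e^{-O(T/\log T)}$ by also inserting fragments of the string, with probabilities that cancel most of the dependence. Defining a process through the probabilities of its runs is an idea used for one-dependent processes in [1].

**Lemma 5.** *Suppose $\Psi:=\Phi(T)-\Phi(2L)>0$. Let $N=\lfloor T/L\rfloor$ and $D=NL$. For every $w\in\{0,1\}^D$, some source in $\mathcal M(r)$ satisfies*

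$$\Pr[(x(1),\dots,x(D))=w]\ge\tfrac12(4T^2)^{-N}e^{-4T/\Psi}.$$

**Proof.** Divide $\{1,\dots,D\}$ into $N$ *cells* of length $L$.

*Step 1: a cost for intervals.* For $s\ge0$ let

$$\Gamma(s)=\sum_{2L<\ell\le T}\Big(\frac s{2R(\ell)}-1\Big)_+ .$$

This continuous function is zero up to $2R(2L+1)$ and then increases strictly to infinity. For $k\ge1$, define $a(k)$ by $\Gamma(a(k))=kL$. Then $a$ is increasing and $a(1)\ge R(2L)$. Since $\Gamma(s)\ge s\Psi/2-T$, we also have $a(N)\le4T/\Psi$.

We claim that for $k=k_1+h+k_2$ with $k_1,k_2\ge1$ and $h\ge0$,

$$a(k)<a(k_1)+a(k_2)\quad\Longrightarrow\quad a(k)\ge R((h+2)L).\tag{6}$$

Let $s=a(k_1)+a(k_2)$, and assume $a(k)<s$. Apply the inequality $(v+v'-1)_+\le(v-1)_++(v'-1)_++\mathbf 1[v+v'>1]$ to each term of $\Gamma$. This gives

$$kL<\Gamma(s)\le(k_1+k_2)L+\#\{\ell\in(2L,T]:2R(\ell)<s\}.$$

So more than $hL$ values of $\ell$ are counted. As $R$ is nondecreasing, $R(2L+hL)<s/2\le a(k)$. This proves (6).

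*Step 2: a cost for sets.* For $S\subseteq[N]$, let $C(S)$ be the minimum of $\sum_Ia(|I|)$ over all covers of $S$ by intervals $I\subseteq[N]$, with $C(\emptyset)=0$. The function $C$ is monotone and subadditive.

Let $S=S_-\cup S_+$, where $S_-$ lies to the left of $S_+$ and at least $h$ cells separate them. Then

$$C(S)<C(S_-)+C(S_+)\quad\Longrightarrow\quad C(S)\ge R((h+2)L).\tag{7}$$

To see this, take an optimal cover of $S$. Split each interval that meets both parts into two, deleting $h$ consecutive separating cells. This produces separate covers of $S_-$ and $S_+$. Under the hypothesis of (7), some split must have increased the cost, and (6) applies to that interval.

*Step 3: a random set of cells.* Let $q=1/(4T^2)$ and $\psi(S)=q^{|S|}e^{-C(S)}$. Define

$$\Pr[\Xi=S]=\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}\psi(S').$$

Monotonicity of $C$ gives $\psi(S')\le q^{|S'\setminus S|}\psi(S)$. So the sum is at least $\psi(S)(2-(1+q)^N)\ge0$. By Möbius inversion, this is a probability distribution with $\Pr[\Xi\supseteq S]=\psi(S)$. In particular,

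$$\Pr[\Xi=[N]]\ge q^Ne^{-4T/\Psi},\qquad\Pr[\Xi\ne\emptyset]\le Nq\,e^{-R(2L)}.\tag{8}$$

Let $U_-$ and $U_+$ be disjoint initial and final segments of $[N]$ with $h$ cells between them. Compare the joint law of $\Xi\cap U_-$ and $\Xi\cap U_+$ with the product of their laws. By inclusion–exclusion, the total variation distance is at most

$$\sum_{S\subseteq U_-\cup U_+}2^{|S|}\,\big|\psi(S)-\psi(S\cap U_-)\psi(S\cap U_+)\big| .$$

By subadditivity, each difference lies in $[0,\psi(S)]$. By (7), it is zero unless $S\ne\emptyset$ and $C(S)\ge R((h+2)L)$. The distance is therefore at most

$$\big((1+2q)^N-1\big)e^{-R((h+2)L)}\le4Nq\,e^{-R((h+2)L)}.\tag{9}$$

*Step 4: a stationary source.* Take independent copies $\Xi_j$ of $\Xi$, one for each $j\in\mathbb Z$. Define *track* $j$ by

$$X_j(t)=w(t-j)\,\mathbf 1\big[\lceil(t-j)/L\rceil\in\Xi_j\big]\quad\text{for }1\le t-j\le D,$$

and $X_j(t)=0$ for other $t$. The process $x(t)=\max_jX_j(t)$ is stationary.

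The tracks are independent. So $\beta(\ell)$ is at most the sum, over tracks, of the distance between the joint law of the track on $t\le0$ and $t\ge\ell$ and the corresponding product law. Only tracks whose range contains both rounds $0$ and $\ell$ contribute, and there are at most $T$ of them. For such a track there are two cases.

- The two rounds lie in one cell. Then $\ell<L$, and the distance is at most $3\Pr[\Xi\ne\emptyset]$, which (8) bounds.
- They lie in different cells, with $h\ge0$ cells between them. Then $\ell<(h+2)L$, and (9) applies.

In both cases the distance is at most $4Nqe^{-R(\ell)}$. Hence $\beta(\ell)\le4T^2qe^{-R(\ell)}\le r(\ell)$, and the source lies in $\mathcal M(r)$.

Finally, $x$ equals $w$ on $[1,D]$ if $\Xi_0=[N]$ and $\Xi_j=\emptyset$ for all $0<|j|<D$. The second event is independent of the first and has probability at least $1-2T^2q=1/2$. Now apply (8). ∎

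**Proof of Theorem 3.** The term $\varepsilon^{-2}$ is (5) with $D=1$. For the other term we may assume $\Psi>0$, so $T\ge3$ and $N\ge2$.

Fix a user $i$, and give the other users independent uniform strings. Let $Q_w$ be the law of the transcript through round $D$ when user $i$ holds $w$. This law does not depend on later counters. Let $Q_*$ be the law when she holds the constant $0$.

Compare the source of Lemma 5 with the constant source. Privacy gives, for every $w$,

$$\tfrac12(4T^2)^{-N}e^{-4T/\Psi}\,Q_w\le e^\varepsilon Q_* .$$

Therefore

$$I(w_i;\Pi)\le\max_w\mathrm{KL}(Q_w\|Q_*)\le5N\ln T+4T/\Psi=:J.$$

Since $D=NL\ge T/2$, we get $D/J\ge\frac1{13}\min\{L/\ln T,\Psi\}$. Lemma 4 completes the proof. ∎

### 4.3 Examples

**Corollary 1.** *For each rate in the table, the optimal error among protocols that $\varepsilon$-hide $\mathcal M(r)$ for $T$ rounds is*

$$\Theta\big(\min\{1,\ (\varepsilon^{-2}+\Phi(T))/n\}\big),$$

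*with constants that depend only on the rate.*

| Rate $r(\ell)$ | Order of $\Phi(T)$ |
|---|---|
| $\ell^{-\gamma}$, $\gamma\ge1$ | $T/\log T$ |
| $\exp(-\ell^\gamma)$, $0<\gamma<1$ | $T^{1-\gamma}$ |
| $\exp(-\gamma\ell)$, $\gamma>0$ | $\log T$ |
| $\exp(-\ell\ln^\kappa(e\ell))$, $0<\kappa<1$ | $\log^{1-\kappa}T$ |
| $\exp(-\ell\ln(e\ell))$ | $\log\log T$ |
| $\exp(-\ell\ln^\kappa(e\ell))$, $\kappa>1$ | $1$ |

**Proof.** All these rates are $O(1/\ell)$. So Theorem 2(b), together with the constant estimate $1/2$, gives the upper bound.

For the lower bound, the term $\varepsilon^{-2}$ from (5) suffices when $T$ is bounded, and also in the last row. Otherwise apply Theorem 3, with $L=\lfloor T/4\rfloor$ in the first two rows and $L=\lceil\ln^2T\rceil$ in the next three. In each case both $L/\ln T$ and $\Phi(T)-\Phi(2L)$ are $\Omega(\Phi(T))$. ∎

Thus for $\kappa>1$, error $O(1/(\varepsilon^2n))$ can be maintained forever. For $\kappa\le1$, every protocol that runs forever has error $\Omega(1)$, however many users there are.

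## 5 Continual collection from hidden Markov sources

A stationary source in $\mathcal H(\tau)$ mixes exponentially, so Theorem 2 would charge it for $\log T$. The Markov structure removes this charge, and also the need for stationarity.

**Theorem 4.** *For $T=\infty$, the optimal error among protocols that $\varepsilon$-hide $\mathcal H(\tau)$ is $\Theta(\min\{1,\tau/(\varepsilon^2n)\})$, with absolute constants. The upper bound is attained by a non-interactive mechanism that sends at most one bit per round and stores no past counters.*

The mechanism is that of Theorem 2(a), with $g=6\tau$ and no silent slots. Its inputs have the form $u_k=\phi(W_k)$, where $|\phi|\le1$ and $W$ is a chain with kernel $\mathsf P=P^{6\tau}$. Any two rows of $\mathsf P$ are within total variation distance $\delta=1/64$. So $\mathsf P$ has a unique stationary law $\pi$.

For a bounded complex function $v$, write $\|v\|$ for its supremum norm and $\operatorname{osc}v=\sup_{z,z'}|v(z)-v(z')|$. We use three elementary inequalities:

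$$\operatorname{osc}(\mathsf Pv)\le\delta\operatorname{osc}v,\qquad\|v-\pi v\|\le\operatorname{osc}v,\qquad\operatorname{osc}(wv)\le\|w\|\operatorname{osc}v+\|v\|\operatorname{osc}w .$$

The next two lemmas are contraction arguments of the kind used to prove stability of hidden Markov filters.

**Lemma 6.** *If $W$ is stationary, then $(u_k)$ is $1$-local on the set of all slots.*

**Proof.** Let $b$ be complex with $|b|\le1/4$. For $\sigma\in\{0,1\}$, put

$$w_\sigma=1+\sigma b\phi,\qquad M_\sigma v=\frac{\mathsf P(w_\sigma v)}{\pi(w_\sigma v)}.$$

Let $\mathcal V$ be the set of $v$ with $\pi v=1$ and $\operatorname{osc}v\le1/2$. For $v\in\mathcal V$,

$$\|v\|\le\tfrac32,\qquad|\pi(w_\sigma v)|\ge\tfrac58,\qquad\operatorname{osc}(w_\sigma v)\le\tfrac{11}8 .$$

So $\operatorname{osc}M_\sigma v\le3\delta$, and $M_\sigma$ maps $\mathcal V$ into itself.

Let $v,v'\in\mathcal V$ and $d=\operatorname{osc}(v-v')$. Then $\|v-v'\|\le d$, so $\operatorname{osc}(w_\sigma(v-v'))\le\frac74d$ and $|\pi(w_\sigma(v-v'))|\le\frac14d$. Hence

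$$\operatorname{osc}(M_\sigma v-M_\sigma v')\le\delta\Big(\frac74\cdot\frac85+\frac{11}8\cdot\frac14\cdot\frac{64}{25}\Big)d\le\frac d{16}.\tag{10}$$

Given $B\subseteq\{0,\dots,\ell\}$, let $\sigma_i=\mathbf 1[i\in B]$ and $v^{(i)}=M_{\sigma_1}\cdots M_{\sigma_i}1$, with $v^{(0)}=1$. Define

$$H_0=\sigma_0\ln(1+b\,\pi\phi),\qquad H_\ell=\sigma_0\Big[\ln\big(1+b\,\pi(\phi v^{(\ell)})\big)-\ln\big(1+b\,\pi(\phi v^{(\ell-1)})\big)\Big].$$

These vanish at $b=0$. Since $M_01=1$, they also vanish unless $\sigma_0=\sigma_\ell=1$.

By (10), $\|v^{(\ell)}-v^{(\ell-1)}\|\le16^{-\ell}$. The function $\ln(1+z)$ is $\frac85$-Lipschitz on $|z|\le3/8$, so $|H_\ell|\le\frac25\,16^{-\ell}$ for all $\ell\ge0$. Each $H_\ell$ is holomorphic in $b$. Cauchy's estimate gives $|\partial_bH_\ell|\le4\cdot16^{-\ell}$ on $[0,1/8]$.

It remains to check (2). For real $b$, let

$$V_k(z)=\mathbf E\Big[\prod_{i\in S,\ i>k}(1+bu_i)\,\Big|\,W_k=z\Big],\qquad v_k=V_k/\pi V_k .$$

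With $\sigma=\mathbf 1[k\in S]$, the Markov property gives $v_{k-1}=M_\sigma v_k$ and $\pi V_{k-1}/\pi V_k=\pi(w_\sigma v_k)$. Therefore

$$\ln\mathbf E\prod_{k\in S}(1+bu_k)=\sum_{k\in S}\ln\big(1+b\,\pi(\phi v_k)\big).$$

For each $k\in S$, the sum over $\ell$ in (2) telescopes to the $k$th term here. For $k\notin S$ it is zero. ∎

**Lemma 7.** *Replacing the initial law $\pi$ by any other law changes the probability of any event about the reports by a factor within $e^{\pm4b_0}$.*

**Proof.** Condition on $\lambda$ and the bursts. As a function of $W_1$, the probability of given signs $z_1,\dots,z_m$ is proportional to

$$w_1\mathsf P(w_2\mathsf P(\cdots w_m)),\qquad w_k\in\{1+b\phi/3,\ 1-b\phi\}.$$

Normalize this function to have $\pi$-mean one. We claim that its oscillation is then at most $3b$.

Use backward induction on $k$. The function $v$ multiplying $w_k$ is positive and, after normalization, satisfies $\pi v=1$ and $\operatorname{osc}v\le3b/64$. So

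$$\frac{\operatorname{osc}(w_kv)}{\pi(w_kv)}\le\frac{(1+b)\frac{3b}{64}+(1+\frac{3b}{64})2b}{1-b}\le3b .$$

The mean of the normalized function under any initial law therefore lies in $[1-3b,1+3b]\subseteq[e^{-4b_0},e^{4b_0}]$. This bound does not depend on $m$. ∎

**Proof of Theorem 4.** Fix the public offset. By Lemmas 6 and 7 and Theorem 1(b), the transcript under any source in $\mathcal H(\tau)$ is within $e^{\pm196b_0}$ of one reference law. With $b_0=\varepsilon/400$, this gives privacy. The variance is $O(g/\varepsilon^2)=O(\tau/\varepsilon^2)$, as in Theorem 2(a). Clipping the average to $[0,1]$ keeps the error at most $1$.

For the lower bound, take the chain that moves deterministically along $1,\dots,\tau+1$ and then stays at $\tau+1$. It mixes in $\tau$ steps, and a suitable $f$ makes it begin with any string in $\{0,1\}^\tau$. Apply (5) with $D=\tau$. ∎

## 6 Histograms, several counters and limitations

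Suppose a user holds nonnegative counters $x^1(t),\dots,x^d(t)$ whose sum is at most one. This covers histograms, and the usage of several apps as in [4]. Define the two source classes for vector sequences in the same way as before.

**Corollary 2.** *The privacy and error upper bounds of Theorems 2 and 4 hold for such vectors, with error measured per coordinate. The mechanisms still send at most one bit per round, and the constants do not depend on $d$.*

**Proof.** Give each user independent uniform public signs $\zeta_1,\dots,\zeta_d$, fixed for life. Run the scalar mechanism on

$$x(t)=\tfrac12\Big(1+\sum_a\zeta_ax^a(t)\Big).$$

For fixed signs, $x(t)$ is a fixed function of the current vector. So the scalar source lies in the corresponding class, and privacy follows. If the scalar mechanism has variance $V$, then $\zeta_a(2\hat x(t)-1)$ is unbiased for $x^a(t)$ and has second moment at most $4V+1$. ∎

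**Limitations.** Definition 1 averages over the user's own day-to-day randomness. It does not cover a collector whose side information is correlated with those fluctuations, including information obtained from other users. It also does not cover a user whose law leaves the class, for example through a permanent change of habits. Such a user is still counted accurately, and under Theorem 2(a) and Theorem 4 she keeps $\varepsilon$-LDP for each single counter.

Our constants are large, and we have not optimized them or the cost of generating the bursts. Finally, Theorems 2 and 3 need not match for every rate, for instance when $\Phi$ diverges more slowly than every iterated logarithm. We do not know whether $\Phi(\infty)<\infty$ is necessary for unlimited collection in those cases.
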